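\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\eps}{\varepsilon}

\title{Outcome-adapted Automatic Debiased Machine Learning\\ via the Law of Total Variance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Automatic debiased machine learning (AutoDML) estimates a linear functional of a regression function with the help of a Riesz representer. \citet{WRHL} determined how the asymptotic variance changes when the covariates are replaced by a representation. By their main theorem, it falls by an explicit amount if the representation keeps the conditional mean and variance of the outcome. A second theorem, proved separately, shows that for many functionals it can only rise if the representation keeps the Riesz representer instead.

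We derive both theorems at full strength from one lemma, whose proof uses only the law of total variance. An AutoDML score is affine in the regression residual. The first theorem averages its slope, and the second averages its intercept. We also give a short proof of the uniform central limit theorem for the outcome-adapted estimator, without an asymptotically linear expansion.
\end{abstract}

\section{Introduction}

Average treatment effects, policy effects and means under missingness are all obtained by applying a linear functional to the regression function $\gamma(x)=\E[Y\mid X=x]$. Debiased machine learning \citep{DML} permits $\sqrt n$-inference on such quantities when $\gamma$ is fitted by flexible methods. Its automatic version, AutoDML \citep{AutoDML}, corrects the plug-in estimate by a weighted average of residuals, with the Riesz representer $\alpha$ of the functional as the weight.

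Both $\gamma$ and $\alpha$ are often fitted on a representation $Z=h(X)$, and one must then decide what $Z$ should retain. \citet{WRHL} showed that it should retain information about the outcome. Their main result, Theorem 6 of that paper, states that if $Y$ has the same conditional mean and variance given $Z$ as given $X$, then passing to $Z$ lowers the asymptotic variance by
\[
\E\big[\Var[\alpha(X)\mid Z]\,\Var[Y\mid Z]\big].
\]
This has the form of the last term in the law of total variance. We prove the theorem by applying that law to $\Var[Y\mid X]^{1/2}\alpha(X)$.

\subsection{Novel Contributions}

The three theorems below are due to \citet{WRHL}. Our contribution is their proofs, which use no result from that paper.

Theorem \ref{thm:main} is their main theorem. Its original proof subtracts two variance formulas and transforms the difference in five steps. We replace this computation by one use of the law of total variance, in Lemma \ref{lem:avg}. Since nothing is subtracted, the argument also covers infinite variances, which the hypotheses allow. The original proof is already short and starts from the same variance formula, so the saving on this theorem taken alone is modest.

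The larger saving is that the same lemma proves their second main result, their Theorem 8, which is Theorem \ref{thm:riesz} below. The original argument relies on an earlier proposition equating the two estimands, expands a square and verifies three orthogonality relations. Here a single conditional expectation gives both the equality of the estimands and the variance identity. It also explains why the two theorems have opposite signs.

Theorem \ref{thm:clt} is their main asymptotic result, their Theorem 11. The original proof uses five lemmas and three uniform limit results of \citet{SP}. We apply Lindeberg's theorem directly to the estimated scores. This removes the expansions of the point and variance estimators, together with their four remainder terms.

\subsection{Relations to the Literature}

For treatment contrasts, the two variance comparisons go back to \citet{HPM} in linear models and to \citet[Lemmas 4 and 5]{RS} in nonparametric models. \citet[Lemmas 3.1 and 3.8]{DOPE} extended them from sets of covariates to general representations. The two-term variance formula \eqref{eq:two} is classical \citep{Hahn}, and conditional variance arguments are common in this literature. Recent examples are \citet[Theorem 1]{Okubo} and Lemma 9 of \citet{Uniform}. Lemma \ref{lem:avg} puts such arguments in a form that covers both comparisons and does not involve the functional. The relation between the Riesz representers for $X$ and for $Z$ is studied by \citet{Long}.

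Limit theorems for debiased estimators are usually proved by comparing the estimator with an average of oracle scores \citep{DML,Simple,Pragmatic}. We take the bounds \eqref{eq:l2} and \eqref{eq:bias} from that work, along with the reduction of uniform convergence to convergence along sequences. Applying a central limit theorem to terms that depend on earlier data is also an established idea, see \citet{LvdL} and \citet{RWG}. We observe that uniform integrability makes it available under the assumptions of \citet{WRHL}, although these control only the second moment of the regression error.

\subsection{Organization of the Paper}

Section \ref{sec:setup} fixes notation. Section \ref{sec:rep} states the lemma and the two variance comparisons, Section \ref{sec:est} treats the estimator, and Section \ref{sec:disc} comments on the scope of the arguments. Appendix \ref{app} contains the proofs.

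\section{Setup}\label{sec:setup}

The pair $(X,Y)\in\RR^d\times\RR$ has a distribution $P$ from a model $\mathcal P$, and $\E[Y^2]<\infty$. We mostly omit $P$ from the notation. All functions are measurable, relations between random variables hold almost surely, and $\|\cdot\|_p$ is the $L^p$-norm.

\begin{definition}[AutoDML functionals]\label{def:fun}
Suppose that $m$ assigns a function $m(\cdot,\nu):\RR^d\to\RR$ to each $\nu:\RR^d\to\RR$. Suppose also that, for square-integrable $\nu(X)$, the variable $m(X,\nu)$ is linear in $\nu$ and satisfies
\[
\E[m(X,\nu)^2]\le\kappa_P\,\E[\nu(X)^2]
\]
for a constant $\kappa_P$. Then $\psi=\E[m(X,\gamma)]$ is called an AutoDML functional.
\end{definition}

In particular, changing $\nu$ on a null set does not change $m(X,\nu)$. The Riesz representer is the unique $\alpha\in L^2(P_X)$ with
\begin{equation}\label{eq:riesz}
\E[m(X,\nu)]=\E[\alpha(X)\nu(X)]\qquad\text{for all }\nu\in L^2(P_X).
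\end{equation}

\begin{definition}[Permissible representations]
For $h:\RR^d\to\RR^q$, the representation $Z=h(X)$ is permissible if, for each $\eta:\RR^q\to\RR$, there is a function $m_h(\cdot,\eta)$ with $m_h(h(x),\eta)=m(x,\eta\circ h)$ for all $x$.
\end{definition}

For a permissible $Z$, put
\[
\gamma_h(Z)=\E[Y\mid Z],\qquad \alpha_h(Z)=\E[\alpha(X)\mid Z],\qquad \psi_h=\E[m_h(Z,\gamma_h)].
\]
The scores based on $X$ and on $Z$ are
\begin{align*}
\varphi&=m(X,\gamma)+\alpha(X)(Y-\gamma(X))-\psi,\\
\varphi_h&=m_h(Z,\gamma_h)+\alpha_h(Z)(Y-\gamma_h(Z))-\psi_h.
\end{align*}
They are integrable by the Cauchy--Schwarz inequality, and conditioning on $X$ and $Z$, respectively, shows that they have mean zero. The quantities to be compared are $V=\E[\varphi^2]$ and $V_h=\E[\varphi_h^2]$, which may be infinite.\footnote{Let $X$ be uniform on $(0,1)$, let $Y=\pm X^{-1/4}$ with an independent fair sign, and let $m(x,\nu)=\int_0^1t^{-1/4}\nu(t)\,\mathrm dt$. Then $V=\E[1/X]=\infty$.}

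We use the law of total variance in the following form. For an integrable variable $T$ and a random vector $G$,
\begin{equation}\label{eq:ltv}
\E[T^2]=\E\big[\E[T\mid G]^2\big]+\E\big[\Var[T\mid G]\big]\qquad\text{in }[0,\infty].
\end{equation}
Indeed, the second moment of the conditional distribution of $T$ is its squared mean plus its variance, whether or not that variance is finite.

\section{Efficiency of Covariate Representations}\label{sec:rep}

Write
\[
\eps=Y-\gamma(X),\qquad \sigma=\Var[Y\mid X]^{1/2},\qquad B=m(X,\gamma)-\psi,
\]
so that $\varphi=B+\alpha(X)\eps$. More generally, consider $F+A\eps$, where the \emph{intercept} $F$ and the \emph{slope} $A$ are square-integrable functions of $X$, and let
\[
Q(F,A)=\E[(F+A\eps)^2].
\]
The next lemma gives the effect of averaging either coefficient.

\begin{lemma}[Averaging]\label{lem:avg}
Let the random vector $G$ be a function of $X$.
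\begin{enumerate}
\item[(a)] If $\sigma$ is a function of $G$, then $Q(F,A)=Q(F,\E[A\mid G])+\E\big[\sigma^2\Var[A\mid G]\big]$.
\item[(b)] For any $\sigma$, we have $Q(F,A)=Q(\E[F\mid G],A)+\E\big[\Var[F\mid G]\big]$.
\end{enumerate}
\end{lemma}

A representation that preserves the regression function leaves the intercept of $\varphi$ unchanged and averages its slope given $Z$. The main theorem is therefore an instance of part (a).

\begin{theorem}[{\citealp[Theorem 6]{WRHL}}]\label{thm:main}
Consider any AutoDML functional and any permissible $Z$ with $\gamma_h(Z)=\gamma(X)$ and $\Var[Y\mid Z]=\Var[Y\mid X]$. Then $\psi_h=\psi$ and
\[
V=V_h+\E\big[\Var[\alpha(X)\mid Z]\,\Var[Y\mid Z]\big].
\]
\end{theorem}

Thus $V_h\le V$ always holds. Whenever the difference $V-V_h$ is defined, it equals the last term, which is the original formulation.

\subsection{Representations that Preserve the Riesz Representer}

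The second comparison concerns functionals that integrate out a treatment. Let $X=(U,W)$, and let $f(u\mid w)$ be a conditional density of $U$ given $W$ with respect to a $\sigma$-finite measure $\mu$. Suppose that
\begin{equation}\label{eq:int}
m((u,w),\nu)=\int g(t)\nu(t,w)\,\mathrm d\mu(t),\qquad |g(u)|\le K_Pf(u\mid w),
\end{equation}
where $K_P$ is a constant and the bound holds $\mu\otimes P_W$-almost everywhere. The integral is set to zero if it does not converge absolutely. Every $Z=(U,\tilde h(W))$ is permissible, with $m_h$ given by the same integral.

If $Z$ preserves the Riesz representer, the two scores have the same slope. The averaging now runs in the other direction: the intercept of $\varphi$ is the conditional mean, given $W$, of the intercept of $\varphi_h$. Part (b) then gives the reverse inequality.

\begin{theorem}[{\citealp[Theorem 8]{WRHL}}]\label{thm:riesz}
Suppose that \eqref{eq:int} holds and that $Z$ is permissible with $\alpha_h(Z)=\alpha(X)$. Then $\psi_h=\psi$ and
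\[
V_h-V=\Var[\varphi_h-\varphi]\ge0.
\]
\end{theorem}

\section{The Sample Split Estimator}\label{sec:est}

Divide $n$ independent copies of $(X,Y)$, in fixed proportion, into a training sample $D_1$ and an evaluation sample of size $N$. From $D_1$, choose $\hat h$ in a class $\mathcal H$ of permissible representations, and fit estimates $\hat\gamma$ and $\hat\alpha$ of $\gamma_{\hat h}$ and $\alpha_{\hat h}$. With $\hat Z_i=\hat h(X_i)$, let $\hat\psi$ and $\hat V$ be the empirical mean and variance (with divisor $N$) of
\[
m_{\hat h}(\hat Z_i,\hat\gamma)+\hat\alpha(\hat Z_i)\big(Y_i-\hat\gamma(\hat Z_i)\big)
\]
over the evaluation sample. When $\hat h$ comes from an outcome regression, this is the outcome-adapted AutoDML estimator.

For $X$ independent of $D_1$ and $\hat Z=\hat h(X)$, define the errors
\[
e_\gamma=\E\big[(\hat\gamma-\gamma_{\hat h})(\hat Z)^2\mid D_1\big]^{1/2},\qquad
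e_\alpha=\E\big[(\hat\alpha-\alpha_{\hat h})(\hat Z)^2\mid D_1\big]^{1/2}.
\]
The notation $R_n=o_{\mathcal P}(1)$ means that $\sup_{P\in\mathcal P}\PP(|R_n|>\tau)\to0$ for every $\tau>0$. The following collects Assumptions 9 and 10 of \citet{WRHL}.

\begin{assumption}\label{ass}
There are constants $\kappa,c,C,\delta>0$ for which the following hold.
\begin{enumerate}
\item[(i)] For all $P\in\mathcal P$ and $h\in\mathcal H$, we have $\kappa_P\le\kappa$ and $V_h\ge c$, and each of
\[
\E|Y|^{2+\delta},\quad \E|m_h(Z,\gamma_h)-\psi_h|^{2+\delta},\quad \Var[Y\mid Z],\quad |\alpha_h(Z)|,\quad |\hat\alpha(\hat Z)|
\]
is at most $C$.
\item[(ii)] The total error $\rho=e_\gamma+e_\alpha+\sqrt n\,e_\gamma e_\alpha$ is $o_{\mathcal P}(1)$.
\end{enumerate}
\end{assumption}

\begin{theorem}[{\citealp[Theorem 11]{WRHL}}]\label{thm:clt}
Under Assumption \ref{ass}, we have $\hat V=V_{\hat h}+o_{\mathcal P}(1)$ and, with $\Phi$ the standard normal distribution function,
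\[
\sup_{P\in\mathcal P}\,\sup_{t\in\RR}\Big|\PP\Big((N/V_{\hat h})^{1/2}(\hat\psi-\psi_{\hat h})\le t\Big)-\Phi(t)\Big|\to0.
\]
\end{theorem}

\section{Discussion}\label{sec:disc}

The gain from adapting to the outcome and the loss from adapting to the Riesz representer have a common cause. In each case, the more efficient score is obtained from the other by averaging one coefficient. We close with two comments.

\begin{itemize}
\item \textbf{Rao--Blackwellization:} Under the hypotheses of Theorem \ref{thm:main}, replacing $\eps$ by $\sigma S$, where $S$ is a fair sign independent of $X$, changes neither $V$ nor $V_h$. After this replacement, $\varphi_h=\E[\varphi\mid Z,S]$, and the outcome is independent of $X$ given $Z$. This explains why two moment conditions yield the same formula as the conditional independence assumed by \citet{RS} and \citet{DOPE}.
\item \textbf{Cross-fitting:} Theorem \ref{thm:clt}, like the original, concerns a single split. Our proof uses that the estimated scores are conditionally independent. This fails across the folds of a cross-fitted estimator, where an expansion in oracle scores remains the natural tool.
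\end{itemize}

\appendix

\section{Proofs}\label{app}

\subsection{Proofs for Section \ref{sec:rep}}

\begin{proof}[Proof of Lemma \ref{lem:avg}]
The variables $A\eps$ and $\sigma A$ are integrable by the Cauchy--Schwarz inequality. Given $X$, the variable $F+A\eps$ has mean $F$ and variance $(\sigma A)^2$, so \eqref{eq:ltv} gives
\begin{equation}\label{eq:two}
Q(F,A)=\E[F^2]+\E[(\sigma A)^2].
\end{equation}
For (a), apply \eqref{eq:ltv} to $\sigma A$, which given $G$ has mean $\sigma\E[A\mid G]$ and variance $\sigma^2\Var[A\mid G]$. For (b), apply \eqref{eq:ltv} to $F$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Since $\gamma_h(Z)=\gamma(X)$, we have $m_h(Z,\gamma_h)=m(X,\gamma)$. Hence $\psi_h=\psi$ and $\varphi_h=B+\E[\alpha(X)\mid Z]\,\eps$. As $\sigma^2=\Var[Y\mid Z]$, the claim is Lemma \ref{lem:avg}(a) with $(F,A,G)=(B,\alpha(X),Z)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:riesz}]
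Let $a(u,w)=g(u)/f(u\mid w)$, with $a=0$ where $f=0$. By \eqref{eq:int}, we have $|a|\le K_P$ and $g=af$ almost everywhere. Thus, for $\nu\in L^2(P_X)$, the integral in \eqref{eq:int} converges absolutely for almost every $w$, and
\begin{equation}\label{eq:cond}
m(X,\nu)=\E[a(X)\nu(X)\mid W].
\end{equation}
By Jensen's inequality $m$ satisfies Definition \ref{def:fun}, and taking expectations gives $\alpha=a$. In particular, $V<\infty$.

Now $\varphi_h=F+\alpha(X)\eps$, with the square-integrable intercept
\[
F=m(X,\gamma_h\circ h)-\alpha(X)\gamma_h(Z)+\alpha(X)\gamma(X)-\psi_h.
\]
By \eqref{eq:cond}, the first two terms cancel on conditioning on $W$, and $\E[F\mid W]=m(X,\gamma)-\psi_h$. Since $\E[F]=\E[\varphi_h]=0$, it follows that $\psi_h=\psi$ and $\E[F\mid W]=B$. Lemma \ref{lem:avg}(b) gives $V_h=V+\E[(F-B)^2]$, and $F-B=\varphi_h-\varphi$ has mean zero.
\end{proof}

\subsection{An Auxiliary Probabilistic Result}

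We record the classical limit theorems for triangular arrays in the form we need.

\begin{lemma}\label{lem:array}
Let $T_n$ be square-integrable variables with $\liminf_n\Var[T_n]>0$ and
\begin{equation}\label{eq:ui}
\lim_{K\to\infty}\limsup_{n\to\infty}\E\big[T_n^21_{(|T_n|>K)}\big]=0.
\end{equation}
Let $\bar T_n$ and $S_n^2$ be the empirical mean and variance of $N$ independent copies of $T_n$, where $N\to\infty$ with $n$. Then $(N/\Var[T_n])^{1/2}(\bar T_n-\E[T_n])\to\mathcal N(0,1)$ in distribution, and $S_n^2-\Var[T_n]\to0$ in probability.
\end{lemma}

\begin{proof}
By \eqref{eq:ui} the second moments are bounded, so centering preserves \eqref{eq:ui} and we may assume $\E[T_n]=0$. Lindeberg's theorem \citep[Theorem 27.2]{Bill} gives the first claim provided that, for each $\tau>0$,
\[
\E\big[T_n^21_{(T_n^2\ge\tau N\Var[T_n])}\big]\big/\Var[T_n]\to0,
\]
and this follows from \eqref{eq:ui}. For the second claim, truncation of the copies at $K$ gives
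\[
\E\big|S_n^2-\Var[T_n]\big|\le \frac{K^2}{\sqrt N}+2\,\E\big[T_n^21_{(|T_n|>K)}\big]+\frac{\Var[T_n]}{N},
\]
where the last term is $\E[\bar T_n^2]$. Let $n\to\infty$ and then $K\to\infty$.
\end{proof}

\subsection{Proofs for Section \ref{sec:est}}

\begin{proof}[Proof of Theorem \ref{thm:clt}]
\emph{Step 1: Nonrandom estimates.} Take any nonrandom sequence of quadruples $(P,h,\hat\gamma,\hat\alpha)$, indexed by $n$, with $P\in\mathcal P$, $h\in\mathcal H$, $|\hat\alpha(Z)|\le C$ and $\rho\to0$. Then $\hat\psi-\psi_h$ and $\hat V$ are the empirical mean and variance of $N$ independent copies of
\[
T=\varphi_h+m(X,r\circ h)-\hat\alpha(Z)r(Z)+(\hat\alpha-\alpha_h)(Z)\,(Y-\gamma_h(Z)),
\]
where $r=\hat\gamma-\gamma_h$. The triangle inequality and Assumption \ref{ass}(i) give
\begin{equation}\label{eq:l2}
\|T-\varphi_h\|_2\le(\sqrt\kappa+C)\,e_\gamma+\sqrt C\,e_\alpha\to0.
\end{equation}
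The first and last terms of $T$ have mean zero. By \eqref{eq:riesz}, the second has mean $\E[\alpha(X)r(Z)]=\E[\alpha_h(Z)r(Z)]$. Hence
\begin{equation}\label{eq:bias}
\sqrt N\,|\E[T]|=\sqrt N\,\big|\E[(\alpha_h-\hat\alpha)(Z)\,r(Z)]\big|\le\sqrt n\,e_\alpha e_\gamma\to0.
\end{equation}
The inequalities of Minkowski and Jensen give $\|\varphi_h\|_{2+\delta}\le(1+2C)C^{1/(2+\delta)}$. With \eqref{eq:l2}, this shows that $\E[T^2]$ is bounded and that $\Var[T]=V_h+o(1)$. It also gives \eqref{eq:ui}, since by the inequalities of H\"older and Markov
\[
\|T1_{(|T|>K)}\|_2\le\|T-\varphi_h\|_2+\|\varphi_h\|_{2+\delta}\big(\E[T^2]/K^2\big)^{\delta/(4+2\delta)}.
\]
As $V_h\ge c$, Lemma \ref{lem:array} applies. Together with \eqref{eq:bias} and Slutsky's theorem, it yields $\hat V-V_h\to0$ in probability and $(N/V_h)^{1/2}(\hat\psi-\psi_h)\to\mathcal N(0,1)$ in distribution. The distribution functions converge uniformly because $\Phi$ is continuous.

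\emph{Step 2: Conditioning on the training sample.} By Assumption \ref{ass}(ii), there are $b_n\to0$ with $\sup_P\PP(\rho>b_n)\to0$. Call a pair $(P,D)$ good if the training sample $D_1=D$ gives $\rho\le b_n$ and $|\hat\alpha(\hat Z)|\le C$ almost surely under $P$. By Fubini's theorem, the second requirement holds for almost every $D$. For fixed $\tau>0$, let
\begin{align*}
\Delta_n(P,D)={}&\sup_{t\in\RR}\Big|\PP\Big((N/V_{\hat h})^{1/2}(\hat\psi-\psi_{\hat h})\le t\,\Big|\,D_1=D\Big)-\Phi(t)\Big|\\
&+\PP\big(|\hat V-V_{\hat h}|>\tau\mid D_1=D\big).
\end{align*}
The evaluation sample is independent of $D_1$, so Step 1 shows that $\Delta_n\to0$ along every sequence of good pairs. Choosing near-maximizers, we see that the supremum $\Delta_n^*$ of $\Delta_n$ over good pairs tends to zero. Integrating over $D_1$ bounds each of the two corresponding unconditional quantities by $\Delta_n^*+\PP(\rho>b_n)$, which tends to zero uniformly over $\mathcal P$.
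\end{proof}

\end{document}
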